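# Pari-mutuel Markets: Price Consistency and Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pari-mutuel call auction produces state prices that justify its decision on every order. The sequential mechanism of Peters, So and Ye answers each order at once, but its prices need only justify the latest decision. We ask what it costs to justify the last $k$, in a market with $S$ states that takes orders of size at most one on arbitrary sets of states. If limit prices are arbitrary reals, then already for $k=2$ every mechanism that charges within the limit price can be made to lose linearly in the number of orders. If limit prices are multiples of $1/m$ and traders pay the state prices, we find the least worst-case loss for $k=2$ exactly. It is about $m2^{S-3}$ for large $S$ and $m$. For general $k\ge2$ it is, up to a constant factor, $km\,2^{\Theta(S+\kappa\log\kappa)}$, where $\kappa=\min(k,S)$. For fixed $k$, a surcharge of one tick makes the loss at most logarithmic in $S$. However, for $m\ge6$ no charge within the limit price avoids a loss exponential in $\kappa$.

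## 1 Introduction

In a contingent claim call auction, one vector of state prices explains the whole outcome. Orders bidding above the price of their claim are filled, and orders bidding below it are rejected (Lange and Economides [10]). This property is called price consistency. Traders pay for it by waiting until the auction closes.

The Sequential Convex Pari-mutuel Mechanism (SCPM) of Peters, So and Ye [11] removes the wait. Its authors point out that consistency then survives only for the current order. A trader can be rejected and see the next trader buy the same claim for less than the rejected bid. It is natural to ask whether a better design could keep its prices consistent with a short window of recent decisions. We show that even a window of two orders is very expensive.

**Market-Makers** Hanson's Logarithmic Market Scoring Rule (LMSR) [8] with parameter $b$ loses at most $b\ln S$. Agrawal et al. [2] place it in a generalized SCPM family, which is again consistent with the current order. Chen and Pennock [6] and Abernethy et al. [1] prove lower bounds on the loss of cost function market-makers that offer a prescribed liquidity. Our lower bounds assume neither a cost function nor any liquidity. To our knowledge, consistency over a window has not been studied before.

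**Balancing Games** In the games introduced by Spencer [12], one player offers vectors and the other chooses their signs, trying to control the running sum. For a finite set of pairwise non-parallel vectors, Bárány [4] showed that the convex hull of any bounded set in which the sum can be kept contains a translate of the zonotope of those vectors. Bárány and Lim [5] extended this to unbounded sets whose closed convex hull contains no line. For vectors in $\{\pm1\}^S$, they found that the best upper bound one can maintain on the coordinates is $(1-o(1))2^{S-2}$.

We will see that a window forces the organizer to play such a game. The lower bound in Theorem 2 is a support function version of their argument, and for $m=2$ its geometric content is theirs. A market differs from a balancing game in two ways. The signs chosen within a window must admit a common price vector, and several signs together can force a new trade. The first difference is the main obstacle in our upper bounds. The second makes long windows super-exponentially expensive.

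Section 2 gives the model and treats unrestricted limit prices. Section 3 solves the window of two orders, and Section 4 treats longer windows. Section 5 compares charging rules, and Section 6 discusses what remains open.

## 2 Price Consistency over a Window

There are $S\ge2$ states. Let $\Delta$ be the simplex of state price vectors, $e$ the all-ones vector and $e_i$ the unit vectors. An order $(a,\pi,q)$ consists of a bundle $a\in\{0,1\}^S\setminus\{0,e\}$, a limit price $\pi$ and a limit quantity $q\in(0,1]$. Except in Theorem 1, $\pi\in\{0,1/m,\dots,1\}$ for an integer $m\ge2$.

A mechanism answers each order with an irrevocable fill $x\in[0,q]$ and a price vector $p\in\Delta$. It may use the entire history. It collects $c\le\pi$ per share. Following [11], it is *purely pari-mutuel* if $c=a^Tp$, and it uses the *full charge* if $c=\pi$.

The organizer's net liabilities after a sequence of orders form the vector
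$$z=\sum_j x_j(a_j-c_je).$$
The *worst-case loss* is the supremum of $\max_i z_i$ over all finite sequences. As this is a sure guarantee, we may assume that mechanisms are deterministic.

A price vector $p$ is *consistent* with an order and its fill if
$$x>0\ \Rightarrow\ a^Tp\le\pi,\qquad x<q\ \Rightarrow\ a^Tp\ge\pi .$$
A mechanism is *$k$-consistent* if each price vector it posts is consistent with the current order and the preceding $k-1$ orders.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $\kappa$ | $\min(k,S)$ |
| $\Lambda$ | $(\kappa+2)!$ |
| $L(S,k,m)$ | Infimum of the worst-case loss over $k$-consistent, purely pari-mutuel mechanisms |
| $s^+$, $s^-$ | $\max(s,0)$, $\max(-s,0)$ |

We have $L(S,1,m)=0$, since the organizer can reject each order and post a price of one for its bundle. More usefully, the LMSR with any $b>0$ can be run as a $1$-consistent mechanism.

### 2.1 Commitments

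A *cap* is a pair $g=(a,\pi)$ of a bundle and an admissible limit price. Put $v_g=a-\pi e$. The cap *holds* at $p$ if $v_g^Tp\le0$ and is *tight* if $v_g^Tp=0$. Its opposite is $\bar g=(e-a,1-\pi)$, so $v_{\bar g}=-v_g$. For $p,p'\in\Delta$ we have $|v_g^T(p-p')|\le\frac12\|p-p'\|_1$.

An order on $g$ *commits* the mechanism to $g$ if $x>0$, and to $\bar g$ if $x<q$. A commitment must hold at the current price vector and at the next $k-1$. In particular, if the commitments in force imply $a^Tp<\pi$, an order on $(a,\pi)$ must be filled completely.

**Theorem 1** *Suppose limit prices may be arbitrary numbers in $[0,1]$. Every $2$-consistent mechanism, even with the full charge, has worst-case loss at least $(n-1)/2$ over sequences of $n$ unit orders.*

**Proof** Submit $(e_1,\frac12,1)$. Let $a=e_1$ if its fill is positive and $a=e-e_1$ otherwise. The mechanism is now committed to $(a,\frac12)$. Submit unit orders on $a$ with limits $\frac12+\varepsilon,\dots,\frac12+(n-1)\varepsilon$. The commitment left by each order forces a complete fill of the next. In any state of $a$ the loss is at least $(n-1)(\frac12-n\varepsilon)$. Let $\varepsilon\to0$. ∎

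### 2.2 The Traders' Value Function

Fix a mechanism with worst-case loss $B<\infty$. For $w\in\Delta$, let
$$\Phi(w)=\sup z^Tw,$$
where the supremum is over all finite order sequences, including the empty one. This is the most that traders with belief $w$ can expect to gain. The function $\Phi$ is convex, and $0\le\Phi\le B$.

Call a sequence *$\varepsilon$-optimal at $w$* if $z^Tw>\Phi(w)-\varepsilon$. It remains so if we append purchases at charges $c\le a^Tw$. Our remaining lower bounds estimate the second differences
$$\Gamma(w,d)=\Phi(w+d)+\Phi(w-d)-2\Phi(w),\qquad w\pm d\in\Delta .$$
Note that $e^Td=0$.

## 3 A Window of Two Orders

For a bundle $a$ write $\alpha=e^Ta/S$. Summing over all caps, define
$$Z=\sum_{(a,\pi)}\big(\min(\alpha,\pi)-\alpha\pi\big).$$
For fixed $a$, the sum over $\pi$ equals $\frac m2\alpha(1-\alpha)-\frac{f(1-f)}{2m}$, where $f$ is the fractional part of $m\alpha$. Also $\sum_a\alpha(1-\alpha)=2^{S-2}(1-1/S)$. Hence
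$$m2^{S-3}\Big(1-\frac1S-\frac1{m^2}\Big)\le Z\le m2^{S-3}\Big(1-\frac1S\Big),$$
and in particular $Z\ge m2^{S-5}$.

**Theorem 2** *For all $S,k,m\ge2$ we have $L(S,k,m)\ge(k-1)Z$. Moreover, $L(S,2,m)=Z$.*

With limit prices in cents, $Z=66.66$ for three states and $Z=12{,}451{,}840$ for twenty.

**Proof** Let $u=e/S$ and
$$R(p)=\sum_g(v_g^Tp)^+-\sum_g(v_g^Tu)^+ .$$
Each pair of opposite caps contributes $|v_g^Tp|$ to the first sum. The function $R$ is convex and symmetric in the states, so $R\ge R(u)=0$. Averaging over $i$ gives
$$R(e_i)=\sum_{(a,\pi)}\big(\alpha(1-\pi)-(\alpha-\pi)^+\big)=Z .$$

**(Part 1: Lower bound)** Take a $k$-consistent, purely pari-mutuel mechanism with loss $B<\infty$. Let $(a,\pi)$ be tight at an interior point $w$ of $\Delta$. We claim that
$$\Gamma(w,d)\ge2(k-1)|a^Td|.\tag{1}$$

Assume $a^Td\ne0$. Let $Y$ be the set of values $z^Td/a^Td$ over sequences that are $\varepsilon$-optimal at $w$. Buying a share of $a$ raises this value by one, and buying a share of $e-a$ lowers it by one.

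Append an order $(a,\pi,q)$ to such a sequence. The result is still $\varepsilon$-optimal; call its value $y$. If the mechanism has committed to $(a,\pi)$, it must fill the next $k-1$ orders on $a$ with limit $1$, at charges at most $\pi$. Varying their number and quantities gives $[y,y+k-1]\subseteq Y$. Otherwise it has committed to the opposite cap, and $[y-k+1,y]\subseteq Y$.

Suppose $Y\subseteq[y_0-\ell,y_0+\ell]$ with $\ell<k-1$. Every subinterval of length $k-1$ contains $y_0$, so $y_0\in Y$. Repeat the construction from a sequence with value $y_0$, using $q<k-1-\ell$. This gives a point of $Y$ farther than $\ell$ from $y_0$, a contradiction. Thus $\sup Y-\inf Y\ge2(k-1)$.

For any two $\varepsilon$-optimal liability vectors $z,z'$ we have $\Gamma(w,d)\ge(z'-z)^Td-2\varepsilon$. Letting $\varepsilon\to0$ proves (1).

Now put $\Psi=\Phi-(k-1)R$. Distinct pairs of opposite caps define distinct hyperplanes. Consider an interior segment that crosses these hyperplanes one at a time. Between crossings, $R$ is affine and so $\Psi$ is convex. At a crossing, (1) shows that the slope of $\Psi$ does not decrease. Hence $\Psi$ is convex on the segment. Such segments are dense, so by continuity $\Psi$ is convex on the interior of $\Delta$. With $w_i=(1-\varepsilon)e_i+\varepsilon u$,
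$$0\le\Psi(u)\le\frac1S\sum_i\Psi(w_i)\le B-(k-1)R(w_1).$$
Letting $\varepsilon\to0$ gives $B\ge(k-1)Z$.

**(Part 2: A mechanism for $k=2$)** Let $C$ be the set of commitments of the latest order, initially empty. Define the concave functions
$$G(p)=z^Tp-R(p),\qquad F(p)=G(p)+\sum_{h\in C}(v_h^Tp)^+ .$$
We maintain the following invariant: $F\le0$ on $\Delta$, and $F$ has a maximizer $r$ at which $C$ holds. It is true initially. It gives $z_i=G(e_i)+Z\le Z$, as required. It also implies that $r$ maximizes $G$.

Let an order on $g=(a,\pi)$ with quantity $q$ arrive, and put $v=v_g$. Write $G(p)=\hat G(p)-|v^Tp|$, where $\hat G$ is concave. By the minimax theorem there is $\mu\in[-1,1]$ with $\mu v^Tr=|v^Tr|$ such that
$$\hat G(p)-\mu v^Tp\le G(r)\le0\quad\text{for all }p\in\Delta.\tag{2}$$

Fill $x=\min(q,\mu^-)$, and let $C'$ be the resulting commitments. If $x>0$, then $\mu<0$ and so $v^Tr\le0$. If $x<q$, then $\mu>-1$ and so $v^Tr\ge0$. Thus $C\cup C'$ holds at $r$. Post a price vector that maximizes $a^Tp$ subject to $C\cup C'$, and call the maximum $c$.

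The new potential is
$$F'(p)=\hat G(p)+\psi(v^Tp)+x(\pi-c),$$
where
$$\psi(s)=-|s|+xs+\mathbf 1_{x>0}\,s^++\mathbf 1_{x<q}\,s^- .$$
We have $\psi(s)\le-\mu s$ for all $s$. For $s>0$, this follows from $x\le-\mu$ when $x>0$, and from $\mu\le1$ when $x=0$. For $s<0$, it follows from $x\ge-\mu$ when $x<q$, and from $\mu\ge-1$ when $x=q$.

*Case 1 ($x=0$ or $v^Tr=0$).* Here $x(\pi-c)=0$, since $r$ is a feasible price vector. By (2), $F'\le G(r)=F'(r)$. The invariant holds with the same $r$.

*Case 2 ($x>0$ and $v^Tr<0$).* Here $\mu=-1$, $x=q$ and $C'=\{g\}$. We first show that $F'\le0$. If $c=\pi$, this follows from (2).

If $c<\pi$, the cap $g$ is slack at the optimum. So $c$ is the maximum of $a^Tp$ subject to $C$ alone, and $c<1$. The set $C$ only restricts how the total price is divided between one bundle and its complement. If $C$ were empty, or if $a$ met both parts, the maximum would be one. So $a$ lies within one part, and $C$ contains a cap $h=(a',c)$ with $a\le a'$. The same description shows that $g\notin C$, since otherwise the maximum would be $\pi$.

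It follows that $q(a^Tp-c)\le(v_h^Tp)^+$, and therefore $F'(p)\le F(p)+(v^Tp)^+$. The right side is concave because $g\notin C$, and it agrees with $F$ near $r$. Its maximum is therefore $F(r)\le0$.

It remains to find a maximizer of $F'$ at which $g$ holds. Suppose $v^Tp>0$, and let $p'$ be the point of the segment $[r,p]$ with $v^Tp'=0$. By (2), the concave function $\hat G+v^T(\cdot)$ is maximized at $r$. Hence $\hat G(p')\ge\hat G(p)+v^Tp$. Since $\psi(s)=qs$ for $s\ge0$ and $q\le1$, this gives $F'(p')\ge F'(p)$. ∎

## 4 Longer Windows

When $k>2$, several commitments can be combined to bound the price of another bundle. The coefficients of such a combination can be as large as $2^{\Theta(\kappa\log\kappa)}$. We first bound the resulting loss, and then show that traders can exploit coefficients of this size.

### 4.1 A Bounded-Loss Mechanism

**Lemma 1** *Let $W$ be the set of commitments of at most $k$ orders.*

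1. *If some $r\in\Delta$ has $v_g^Tr<1/(m\Lambda)$ for all $g\in W$, then $W$ holds at some point of $\Delta$.*
2. *Suppose $W$ holds somewhere in $\Delta$, and let $c$ be the maximum price of a bundle $a$ subject to $W$. Then $a-ce\le\sum_{g\in W}\lambda_gv_g$ for some $\lambda\ge0$ with $\sum_g\lambda_g\le\Lambda$.*

**Proof** Write $g=(a_g,\pi_g)$. For $y\in\{0,a\}$, consider the pointed polyhedron
$$Q(y)=\Big\{(\mu,\lambda):\ \lambda\ge0,\ \ \mu e+\sum_g\lambda_ga_g\ge y\Big\}.$$
The $0/1$ matrix with columns $e$ and $a_g$ has rank at most $\kappa+1$. So a vertex of $Q(a)$, or an extreme ray of $Q(0)$, has at most $\kappa+1$ nonzero $\lambda_g$.

By Cramer's rule, the coordinates of a vertex are ratios of $0/1$ determinants of order at most $\kappa+1$. An extreme ray has an integer generator whose coordinates are such determinants up to sign. In both cases $\sum_g\lambda_g\le(\kappa+1)(\kappa+1)!\le\Lambda$.

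If $W$ holds nowhere, Farkas' lemma gives an extreme ray with $\mu+\sum\lambda_g\pi_g<0$. For its integer generator this quantity is at most $-1/m$. Then $\sum\lambda_gv_g^Tr\ge1/m$ for every $r\in\Delta$, which proves the first statement.

For the second, duality gives a vertex of $Q(a)$ with $\mu+\sum\lambda_g\pi_g=c$. Subtract $ce$ from both sides of its defining inequality. ∎

**Theorem 3** *For all $S,k,m\ge2$,*
$$L(S,k,m)\le km\big(\Lambda2^{S-1}+\Lambda^2\ln S\big).$$

We use an entropy term to slow down a reference price, a standard device in market making and online learning [1, 7]. To it we add a ledger that assigns each trade to the commitments that determined its charge.

**Proof** Keep a number $\delta_g\ge0$ for each cap, initially zero. With $b=km\Lambda^2$, let
$$F(p)=z^Tp-\sum_g\delta_g(v_g^Tp)^+-b\sum_ip_i\ln(Sp_i).$$
This function is $b$-strongly concave on $\Delta$ in the $\ell_1$ norm. Let $r$ be its maximizer. Initially $\max F=0$.

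Call a cap $g$ *available* if it holds at $r$ and resetting $\delta_g$ to zero leaves $r$ the maximizer. Such a reset does not change $\max F$.

At least one of $g$ and $\bar g$ is available. If $v_g^Tr<0$, resetting $\delta_g$ preserves concavity and does not change $F$ near $r$, so $g$ is available. The case $v_g^Tr>0$ is symmetric.

Suppose $v_g^Tr=0$ and neither cap is available. Let $\hat F$ be $F$ with both entries reset. There are then points $p',p''$ with $v_g^Tp'>0>v_g^Tp''$ at which $\hat F>F(r)$. At the point between them where $g$ is tight, concavity gives $F=\hat F>F(r)$. This is impossible.

The mechanism handles an order on $g=(a,\pi)$ with quantity $q$ as follows.

1. If $g$ is available, fill the order completely and reset $\delta_g$. Otherwise reject it and reset $\delta_{\bar g}$.
2. Let $W$ be the commitments of the last $k$ orders, including this one. Post a price vector maximizing $a^Tp$ subject to $W$, and call the maximum $c$.
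3. If the order was filled, add $q(a-ce)$ to $z$. Also add $q\lambda_h$ to $\delta_h$ for each $h\in W$, with $\lambda$ as in Lemma 1.

Step 3 changes $F$ by
$$q\Big(a^Tp-c-\sum_h\lambda_h(v_h^Tp)^+\Big).$$
This is nonpositive by Lemma 1, so $F\le0$ at all times. The change is also $\Lambda$-Lipschitz in $\ell_1$. If $r'$ is the new maximizer, adding the two strong concavity inequalities gives $b\|r-r'\|_1^2\le\Lambda\|r-r'\|_1$. Thus $r$ moves by at most $\Lambda/b$ per order.

Every commitment held at $r$ when it was made. At Step 2, therefore, each $h\in W$ satisfies
$$v_h^Tr\le\frac{(k-1)\Lambda}{2b}<\frac1{m\Lambda}.$$
By Lemma 1 and induction on the orders, Step 2 is always feasible.

Finally, $\delta_h$ is reset whenever the mechanism commits to $h$, and it can grow only during the $k$ orders for which that commitment is in force. So $\delta_h\le k\Lambda$. From $F(e_i)\le0$ we obtain
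$$z_i\le k\Lambda\sum_g(v_g^Te_i)^++b\ln S\le k\Lambda m2^{S-1}+b\ln S.\qquad∎$$

### 4.2 A Super-Exponential Lower Bound

The organizer chooses which commitment each order creates. The next lemma shows that patient traders can still obtain the commitments they want.

**Lemma 2** *Consider a $k$-consistent mechanism with finite loss. Let $g_1,\dots,g_N$, where $N<k$, be caps tight at an interior point $w$ of $\Delta$. Let $V$ be the span of their vectors.*

1. *For each $v\in V$, any sequence can be extended by unit orders, without decreasing $z^Tw$, so that the next $k-N$ posted price vectors must satisfy $v^Tp\le0$.*
2. *If the mechanism is purely pari-mutuel and $a-(a^Tw)e\in V$ for a bundle $a$, then $\Gamma(w,d)\ge(k-N)|a^Td|$.*

**Proof** Discard some caps and replace others by their opposites so that $-v=\sum_j\lambda_jv_{g_j}$, with $\lambda_j>0$ and the $v_{g_j}$ linearly independent. Submit a unit order on each of these caps, and repeat in rounds.

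Let $z_0$ be the initial liability vector and $X_j$ the total fill on $g_j$. Since charges do not exceed limits,
$$z_0+\sum_jX_jv_{g_j}\le z\le Be .$$
The vector $\sum_jX_jv_{g_j}$ is thus bounded above. It is orthogonal to the positive vector $w$, so it is bounded. By independence, the $X_j$ are bounded too.

Hence in some round no order is filled completely. That round commits the mechanism to every $\bar g_j$. These commitments imply $v^Tp\le0$, and they remain in force for at least $k-N$ more orders. None of the purchases decreased $z^Tw$.

For the second statement, apply the first to an $\varepsilon$-optimal sequence with $v=a-(a^Tw)e$, obtaining liabilities $z$. Submit $k-N$ unit orders on $a$ with limit $1$. All are filled at charges at most $a^Tw<1$, so the resulting $z'$ is also $\varepsilon$-optimal. Therefore
$$\Gamma(w,d)\ge|(z'-z)^Td|-2\varepsilon=(k-N)|a^Td|-2\varepsilon .$$
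Let $\varepsilon\to0$. ∎

A vector $v$ belongs to $V$ exactly when the equations $e^Tp=1$ and $v_{g_j}^Tp=0$ imply $v^Tp=0$. We will check the hypothesis in this form.

A line crosses only $O(m2^S)$ of the cap hyperplanes, so adding up second differences at the crossings cannot give a super-exponential bound. Instead, we construct far more points to which Lemma 2 applies, all extremely close to one line. The use of Hadamard matrices to produce scales of order $n^{\Omega(n)}$ goes back to Håstad [9] and Alon and Vu [3].

**Theorem 4** *Let $n\ge4$ be a power of two, and suppose $\kappa\ge200n$. For every $m\ge2$,*
$$L(S,k,m)\ge\frac{km\,n^{n/4}}{1024(5n+1)^2}.$$

**Proof** Put $\nu=5n+1$, $\rho=n/4$ and $D=n^\rho\ge4$. Take a $k$-consistent, purely pari-mutuel mechanism with loss $B<\infty$. By Theorem 2, $B>0$.

**(Part 1: Many systems with nearly collinear solutions)** Let $H$ be a Hadamard matrix of order $n$, so its entries are $\pm1$ and $H^TH=nI$. Consider the $2n$ equations
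$$\xi'=H(\xi_1,\dots,\xi_n)^T,\qquad H^T\xi'=(\xi_0,\dots,\xi_{n-1})^T$$
in the unknowns $\xi_0,\dots,\xi_n$ and $\xi'\in\mathbb R^n$. For each $\xi_0$ they have a unique solution. It has $\xi_j=\xi_0n^{-j}$, and all its coordinates are at most $|\xi_0|$ in absolute value. Take a second copy with unknowns $\eta,\eta'$, and add the equation $\eta_0=1$.

For an integer $1\le l<D$, write $l/D=\sum_{i=1}^\rho l_in^{-i}$ with digits $0\le l_i<n$. Add unknowns $s_1,\dots,s_{n-1}$ and the equations
$$s_h=\sum_{i:\,l_i\ge h}\eta_{3\rho+i}\quad(1\le h<n),\qquad\xi_{3\rho}=\sum_hs_h .$$

The resulting system $E_l$ has $\nu$ equations in $\nu$ unknowns, with coefficients in $\{0,\pm1\}$ and integer constants. Its unique solution $y^l$ has $\xi_0=l/D$ and $0\le s_h\le D^{-3}$.

Let $\gamma(t)\in\mathbb R^\nu$ solve the two Hadamard systems with $\xi_0=t$ and $\eta_0=1$, and have $s=0$. The map $\gamma$ is affine, sends $[0,1]$ into $[-1,1]^\nu$, and satisfies $\|\gamma(t)-\gamma(t')\|_\infty=|t-t'|$. The points $y^l$ and $\gamma(l/D)$ differ only in the $s$ coordinates, by at most $D^{-3}$.

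**(Part 2: Expressing the systems by caps)** Let $\tau=1/(16\nu m)$. Choose $\nu$ pairs of states $i^+,i^-$ and $16\nu+1$ further states, which we call rulers. At least one state remains.

For $y\in[-2m,2m]^\nu$, define $P(y)\in\Delta$ as follows. State $i^\pm$ has price $\tau(2m\pm y_i)$, each ruler has price $\tau$, and the remaining states share the rest equally. The pairs have total price $1/4$ and the rulers less than $3/4$. So $P(y)$ is interior whenever $\|y\|_\infty<2m$.

Fix an integer vector $y^\circ$ with $\|y^\circ\|_\infty\le m$, to be chosen below, and put $w^l=P(y^\circ+y^l)$. Any set of paired states whose price is a multiple of $\tau$ can be padded with rulers to make its price a multiple of $1/m$. We therefore have caps tight at $w^l$ on the following bundles:

- each set of $16\nu$ rulers;
- each pair $\{i^+,i^-\}$, padded;
- for each equation of $E_l$, the states $i^+$ with coefficient $1$ and the states $i^-$ with coefficient $-1$, padded.

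Tightness of the first group fixes the ruler prices. The second group then fixes the pair totals, and the third imposes $E_l$. Together they determine the price of the state $i^+$ belonging to $\xi_0$. Their number is $N=18\nu+1\le k/2$.

Let $\sigma=\gamma(1/D)-\gamma(0)$. Moving $y$ by $\sigma$ changes the price of that state by $\tau/D$. Lemma 2 now gives
$$\Phi(P(y^\circ+y^l+\sigma))+\Phi(P(y^\circ+y^l-\sigma))-2\Phi(w^l)\ge\frac{k\tau}{2D}.\tag{3}$$

**(Part 3: Choosing a place where $\Phi$ is nearly affine)** Put $A=B/m^2$. Let $y^\circ$ maximize $\Phi(P(y))-A\|y\|_2^2$ over the integer points of $[-2m,2m]^\nu$. Comparison with $y=0$ gives $\|y^\circ\|_2\le m$. Thus the convex function
$$f(y)=\Phi(P(y^\circ+y))-\Phi(P(y^\circ))-2A(y^\circ)^Ty$$
is defined on $[-2,2]^\nu$.

By maximality, $f\le M:=4\nu A$ at the corners of this cube, and hence throughout it. Since $f(0)=0$, we also have $f(y)\ge-f(-y)\ge-M$. By convexity, $f$ is $2M$-Lipschitz on $[-1,1]^\nu$ in the sup norm.

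Put $\varphi(t)=f(\gamma(t))$. Subtracting an affine function does not affect second differences, so (3) yields
$$\varphi\Big(\frac{l+1}D\Big)+\varphi\Big(\frac{l-1}D\Big)-2\varphi\Big(\frac lD\Big)\ge\frac{k\tau}{2D}-\frac{8M}{D^3}.$$
Sum over $1\le l<D$. The left side telescopes to a difference of two increments of $\varphi$, which is at most $4M/D$. Hence $(D-1)k\tau/2\le6M$, and so $M\ge k\tau D/16$. Substituting $M=4\nu B/m^2$ gives $B\ge kmD/(1024\nu^2)$. ∎

**Corollary 1** *There are absolute constants $c_1,c_2>0$ such that, for all $S,k,m\ge2$,*
$$c_1km\,2^{c_1(S+\kappa\log\kappa)}\le L(S,k,m)\le km\,2^{S+c_2\kappa\log\kappa}.$$

**Proof** Theorem 3 gives the upper bound. Theorem 2 gives $L\ge km2^{S-6}$, which suffices when $\kappa$ is bounded. For large $\kappa$, apply Theorem 4 with the largest admissible $n$, and take the geometric mean of the two lower bounds. ∎

## 5 Comparison of Charging Rules

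Peters, So and Ye [11] compare purely pari-mutuel charging with the full charge and with a tax. Under a consistency window, the choice of charging rule has a dramatic effect. A small surcharge makes short windows cheap, although long windows remain exponentially expensive.

**Theorem 5** *Let $S,k,m\ge2$.*

1. *For $0<\sigma\le1/m$, there is a $k$-consistent mechanism that charges $\min(\pi,a^Tp+\sigma)$ and loses at most $(k\Lambda/\sigma)\ln S$.*
2. *Suppose $m\ge6$, and let $n\ge3$ be an integer with $\kappa\ge6n+2$. Every $k$-consistent mechanism, even with the full charge, has worst-case loss at least $km2^{n-8}$.*

**Proof**

**(Part 1)** Run an LMSR with $b=k\Lambda/\sigma$ internally. Fill each order while its LMSR price is below $\pi$, up to the limit quantity. The resulting LMSR price vector $r$ is consistent with that order, and it moves by at most $1/b$ in $\ell_1$ per order. So every commitment $g$ in the window has $v_g^Tr<\sigma/\Lambda$.

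By Lemma 1, these commitments hold at some point of $\Delta$. Post such a point $p$ maximizing $a^Tp$. The second statement of Lemma 1 gives $a^Tr\le a^Tp+\sigma$. If the fill is positive, we also have $a^Tr\le\pi$. Each share is therefore charged at least $a^Tr$, which is at least its average LMSR price. The loss is at most the LMSR bound $b\ln S$.

**(Part 2)** Suppose the loss $B$ is finite. For $0\le t\le\frac12$, define $w(t)$ as follows. State 1 has price $t$. For each level $j=1,\dots,n$, three further states have price $2^{-j}/m$ each. The remaining states share the rest equally, and this rest is positive because $m\ge6$.

For each $j$, take the first state of every earlier level together with any two states of level $j$. This bundle has price $1/m$. By induction on $j$, tightness of these $3n$ caps determines the prices of all level states.

Let $\beta=2^{-n}/m$. If $t\in(0,\frac12)$ is a multiple of $\beta$, we can pad state 1 with level states to obtain a cap $g(t)$ tight at $w(t)$. It satisfies $v_{g(t)}^Tw(s)=s-t$.

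Now let $t\in(0,\frac12)$ be a multiple of $2\beta$. Tightness of $g(t)$ and of the $3n$ level caps implies $(v_{g(t+\beta)}+\beta e)^Tp=0$. Apply Lemma 2 to a sequence that is $\varepsilon$-optimal at $w(t)$, obtaining liabilities $z$. The next $K=k-3n-1\ge k/2$ unit orders on $g(t+\beta)$ must be filled completely. This gives $z'\ge z+Kv_{g(t+\beta)}$.

Evaluate $z'$ at $w(t+2\beta)$ and $z$ at $w(t-2\beta)$, and let $\varepsilon\to0$. With $\varphi(t)=\Phi(w(t))$, we get
$$\varphi(t+2\beta)+\varphi(t-2\beta)-2\varphi(t)\ge k\beta/2 .$$
Thus $\varphi(t)-kt^2/(16\beta)$ is convex on the multiples of $2\beta$ in $[0,\frac12]$, which include $\frac14$ and $\frac12$. Consequently
$$2B\ge\varphi(0)+\varphi(\tfrac12)-2\varphi(\tfrac14)\ge\frac{k}{128\beta}.\qquad∎$$

Table 2: Least worst-case loss with tick size $1/m$

| Charge | $k=1$ | $k=2$ | General $k\ge2$ |
|---|---|---|---|
| Purely pari-mutuel | $0$ | exactly $Z=\Theta(m2^S)$ | $km\,2^{\Theta(S+\kappa\log\kappa)}$, in the sense of Corollary 1 |
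| One-tick surcharge, or full charge | $0$ | at most $48m\ln S$ | at most $km\Lambda\ln S$; at least $km\,2^{\Omega(\kappa)}$ for $m\ge6$ and large $\kappa$ |

## 6 Discussion

The SCPM's restriction of price consistency to the current order cannot be relaxed cheaply. With continuous limit prices, covering one more order rules out bounded loss. With a price grid and purely pari-mutuel charging, the loss is finite but exponential in the number of states. For windows of length at least $S$, it grows like $S^{\Theta(S)}$. An organizer who wants a short window can avoid the exponential dependence on $S$ by adding a one-tick surcharge.

These conclusions do not rest on very small orders. The lower bounds in Theorems 1, 4 and 5 use only unit orders. In Theorem 2, replacing (1) by Lemma 2 with $N=1$ gives $(k-1)Z/2$ with unit orders alone. The bounds do rely on adversarial order sequences, and the exponential ones use a rich family of bundles.

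Our mechanisms are designed to control loss. We do not claim that they are truthful, and those of Theorems 2 and 3 work with exponentially many caps. The exact value of $L(S,k,m)$ for $k\ge3$ remains open. So does the question of whether the loss under the full charge grows like $2^{\Theta(\kappa)}$ or $2^{\Theta(\kappa\log\kappa)}$, apart from the factors $km$ and $\ln S$.
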